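# BLOCK-TOEPLITZ/HANKEL STRUCTURED TOTAL LEAST SQUARES IN LOGARITHMIC TIME PER ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the data matrix of a structured total least squares problem is assembled from block-Toeplitz, block-Hankel, unstructured, and exact blocks, the known methods spend $O(m)$ flops per iteration, where $m$ is the number of rows. For a fixed column structure and in exact arithmetic, we reduce this to $O(\log(m/\varepsilon))$ flops, after one preprocessing of $O(m\log(m/\varepsilon))$ flops. At every parameter value with a nonsingular weight matrix, the method returns the value, gradient, and Hessian of a function that agrees with the cost function to relative error $\varepsilon$. The bounds do not depend on the data, the parameter, or the conditioning. For one structure in the class, we show that algebraic computation trees need $\Omega(\log m)$ operations for any $\varepsilon<1/2$, and $m/2$ operations for exact evaluation, whatever the preprocessing. For bounded parameters, and under a condition on the last block, the method extends to data arriving online, arbitrary time windows, and piecewise constant weights bounded above and below.

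**Key words.** structured total least squares, variable projection, block-Toeplitz matrices, fast summation, computational complexity, system identification

**AMS subject classifications.** 15B05, 65F20, 65Y20, 68Q17, 93B30

## 1. Introduction.

The *structured total least squares* (STLS) problem

$$\min_{X,\Delta p}\|\Delta p\|^2\quad\text{subject to}\quad \mathcal S(p-\Delta p)\begin{bmatrix}X\\-I_d\end{bmatrix}=0 \tag{1.1}$$

asks for the smallest change of the data $p$ that makes a structured system of $m$ linear equations solvable. Here $\mathcal S(p)\in\mathbb R^{m\times(n+d)}$ is affine in $p$, and $X\in\mathbb R^{n\times d}$. The problem goes back to [1, 5, 14]. Eliminating $\Delta p$ leaves a cost function $f_0(X)=r^\top(X)\Gamma^{-1}(X)r(X)$ of only $nd$ variables, whose *weight matrix* $\Gamma$ has order $md$.

Markovsky, Van Huffel, and Pintelon [8, Thm. 3.1] proved that $\Gamma$ is block-Toeplitz and block-banded when $\mathcal S(p)$ consists of block-Toeplitz, block-Hankel, unstructured, and exact blocks. As a consequence, an iteration of a local optimization method costs $O(m)$ flops. Usevich and Markovsky [15] obtained the same order for weighted mosaic Hankel matrices, including a Gauss–Newton approximation of the Hessian. Zvonarev and Golyandina [16] gave a stable FFT-based iteration for a scalar Hankel matrix. All these methods pass through the whole record at every iteration.

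For the related problem of ARMA estimation, McLeod and Zhang [9] and Paulin and Elvira [11] avoid this pass by precomputing lagged products of the data. They replace the model by a truncated autoregression. The truncation length needed for a given accuracy is unbounded as the moving average zeros approach the unit circle. In STLS, zeros on the circle occur naturally, for example with undamped modes.

In this paper, we show that the repeated pass is unnecessary for the entire class of [8]. This includes multivariable systems with inputs, where the set of data consistent with one model has dimension proportional to $m$. The column structure is fixed, and arithmetic is exact.

1. After $O(m\log(m/\varepsilon))$ flops of preprocessing, an evaluation with relative error $\varepsilon$ takes $O(\log(m/\varepsilon))$ flops at any $X$ with $\Gamma(X)$ nonsingular. It includes two derivatives of the approximating function (Theorem 3.1).
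2. In the algebraic computation tree model, this order is optimal for $m^{-O(1)}\le\varepsilon<1/2$, and the order $m$ of [8] is optimal for exact evaluation (Theorem 6.1).
3. For bounded $X$, and under a condition on the last block, polylogarithmic cost persists for online data, arbitrary windows, and bounded weights with few jumps (Theorem 7.1).

Several ingredients are known. Inverting a banded Toeplitz matrix through a circulant is classical [7]. Its counterpart in identification is the transient term of Pintelon, Schoukens, and Vandersteen [12]. Lemma 4.1 is a flop-count version of the hyperbolic approximation of Moroz [10], which is in the spirit of the fast multipole method [6]. Our main new step is to compute the frequency domain sums so that *the whole error is a real relative perturbation of one weight per frequency*. Such an error passes through a Schur complement without amplification, which is why no condition number enters Theorem 3.1.

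We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, $^*$ for the conjugate transpose, and $\preceq$ for the semidefinite order. The unit circle is $\mathbb T$. A flop is an exact arithmetic operation or comparison, and roots of unity are regarded as given. Constants in $O(\cdot)$ depend only on $n$, $d$, and the integers $K$, $s$ of section 2, and they do so polynomially.

## 2. The STLS problem.

As in [8], the structure is

$$C:=\mathcal S(p)=\begin{bmatrix}C^{(1)}&\cdots&C^{(q)}\end{bmatrix},\tag{2.1}$$

where the blocks have separate parameters. Each $C^{(l)}$ is exact, or is block-Toeplitz or block-Hankel with $\mathbf n_l$ block columns and elementary blocks of size $K\times L_l$. An unstructured block is the case $\mathbf n_l=1$. Fix an integer $s\ge1$ with $s\ge\mathbf n_l-1$ for all $l$, and put

$$M:=m/K,\qquad \delta:=dK,\qquad \nu:=(n+d)K .$$

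Let $c_0,\dots,c_{M-1}\in\mathbb R^\nu$ be the block rows of $C$, vectorized row by row, and let $c$ be their concatenation. Define

$$X_{\rm ext}:=\begin{bmatrix}X\\-I_d\end{bmatrix},\qquad Z(X):=I_K\otimes X_{\rm ext}^\top,\qquad \mathbf Z(X):=I_M\otimes Z(X).$$

By [8, Thm. 2.3 and sect. 4], whenever $\Gamma(X)\succ0$, the minimum over $\Delta p$ in (1.1) is

$$f_0(X)=r^\top(X)\Gamma^{-1}(X)r(X),\qquad r=\mathbf Zc,\qquad \Gamma=\mathbf Z\mathcal W\mathbf Z^\top. \tag{2.2}$$

Here $\mathcal W$ is the covariance matrix that $c$ would have if $p$ had identity covariance. For the main theorem we need only the following property.

**Assumption A.** $\mathcal W=[W_{i-j}]_{i,j=0}^{M-1}$, where $W_k=W_{-k}^\top\in\mathbb R^{\nu\times\nu}$, $W_k=0$ for $|k|>s$, and $W(z):=\sum_kW_kz^k\succeq0$ on $\mathbb T$.

Every structure (2.1) satisfies it. Indeed, the parameters of a nonexact block form $KL_l$ scalar sequences, which we call *channels*, and a block row contains $\mathbf n_l$ consecutive terms of each. Up to a permutation, $W(z)$ is block diagonal. It has zero blocks for the exact columns and one block $vv^*$ for each channel, with $v=(z^{\pm j})_{j=1}^{\mathbf n_l}$. In particular, $\|W(z)\|\le s+1$.

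Some additional results use a second assumption, which guarantees $\Gamma(X)\succ0$ for all $X$ (Lemma 3.4).

**Assumption B.** The structure is (2.1), the last block is not exact, and $L_q\ge d$.

The *symbol* of $\Gamma$ and its determinant are

$$\Phi(X,z):=Z(X)W(z)Z^\top(X),\qquad \chi(X,z):=\det\Phi(X,z).$$

On $\mathbb T$, $\chi$ is a nonnegative trigonometric polynomial of degree at most $s\delta$. We omit the argument $X$ when it is fixed.

## 3. Properties of the inverse weight matrix.

**Theorem 3.1 (evaluation in logarithmic time).** *Let Assumption A hold, $M>2s\delta$, and $0<\varepsilon\le1/2$. From the data one can compute, in $O(m\log(m/\varepsilon))$ flops, a table of $O(m)$ numbers with the following property.*

*For every $X$ with $\Gamma(X)\succ0$, the value, gradient, and Hessian at $Y=X$ of a function*

$$\tilde f(Y)=r^\top(Y)\big(\mathbf Z(Y)\widetilde{\mathcal W}\mathbf Z^\top(Y)\big)^{-1}r(Y)\tag{3.1}$$

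*can be computed in $O(\log(m/\varepsilon))$ flops. The Hermitian block-Toeplitz matrix $\widetilde{\mathcal W}$ depends on $X$ but not on $Y$, and*

$$(1+\varepsilon)^{-1}\mathcal W\preceq\widetilde{\mathcal W}\preceq(1-\varepsilon)^{-1}\mathcal W.\tag{3.2}$$

*Consequently,*

$$|\tilde f(Y)-f_0(Y)|\le\varepsilon f_0(Y)\quad\text{for all $Y$ with }\Gamma(Y)\succ0.\tag{3.3}$$

*The table does not depend on the matrices $W_k$.*

We prepare the proof with lemmas in this section and the next, and complete it in section 5. The first task is to express $\Gamma^{-1}$ through sums over frequencies.

Put $N:=M+s$. A *grid* is a set $\Omega=\{\omega:\omega^N=\xi\}$ with $|\xi|=1$. For positive weights $\theta=(\theta_\omega)_{\omega\in\Omega}$, define

$$\mathcal W^\theta:=\Big[\frac1N\sum_{\omega\in\Omega}\theta_\omega^{-1}W(\omega)\,\omega^{j-i}\Big]_{i,j=0}^{M-1},\qquad \Gamma^\theta:=\mathbf Z\mathcal W^\theta\mathbf Z^\top.$$

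For a vector or matrix $y$ with block rows $y_0,\dots,y_{M-1}$, let $\hat y(z):=\sum_iy_iz^i$.

**Lemma 3.2.** *Let Assumption A hold.*

(i) *If all $\theta_\omega=1$, then $\mathcal W^\theta=\mathcal W$. If all $|\theta_\omega-1|\le\varepsilon<1$, then $\mathcal W^\theta$ satisfies (3.2).*

(ii) *If $M>2s\delta$ and $\Gamma(X)\succ0$, then $\chi(X,\cdot)$ is not identically zero.*

*Proof.* We have $\sum_{\omega\in\Omega}\omega^k=0$ for $0<|k|<N$. Since $|k+j-i|<N$ when $|k|\le s$ and $0\le i,j<M$, the first claim follows. The second follows from

$$y^*\mathcal W^\theta y=\frac1N\sum_{\omega\in\Omega}\theta_\omega^{-1}\hat y^*(\omega)W(\omega)\hat y(\omega),$$

in which every term is nonnegative. In the same way,

$$y^*\Gamma y=\frac1N\sum_{\omega\in\Omega}\hat y^*(\omega)\Phi(\omega)\hat y(\omega).\tag{3.4}$$

If $\chi\equiv0$, the polynomial matrix $z^s\Phi(z)$, of degree at most $2s$, is singular. By Cramer's rule it has a nonzero polynomial null vector $\hat y$ of degree at most $2s(\delta-1)<M$. Then (3.4) gives $y^*\Gamma y=0$. ∎

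**Lemma 3.3.** *Suppose that $\Phi(\omega)\succ0$ on $\Omega$. For a matrix $R$ with $M\delta$ rows, put*

$$V(\omega):=\begin{bmatrix}\hat R(\omega)&\omega^MI_\delta&\cdots&\omega^{N-1}I_\delta\end{bmatrix},$$

$$\Xi=\begin{bmatrix}\Xi_{11}&\Xi_{12}\\\Xi_{21}&\Xi_{22}\end{bmatrix}:=\frac1N\sum_{\omega\in\Omega}\theta_\omega V^*(\omega)\Phi^{-1}(\omega)V(\omega),$$

*where $\Xi_{22}$ has order $s\delta$. Then $\Gamma^\theta\succ0$, $\Xi_{22}\succ0$, and*

$$R^*(\Gamma^\theta)^{-1}R=\Xi_{11}-\Xi_{12}\Xi_{22}^{-1}\Xi_{21}.\tag{3.5}$$

*Proof.* The matrix $F:=[N^{-1/2}\omega^jI_\delta]_{\omega\in\Omega,\,0\le j<N}$ is unitary. The matrix $F^*\operatorname{diag}(\theta_\omega^{-1}\Phi(\omega))F$ is positive definite, and $\Gamma^\theta$ is its leading principal submatrix of order $M\delta$. Its inverse is $B:=F^*\operatorname{diag}(\theta_\omega\Phi^{-1}(\omega))F$. Partitioning $B$ conformably, we have $(\Gamma^\theta)^{-1}=B_{11}-B_{12}B_{22}^{-1}B_{21}$. Finally, $\Xi=\operatorname{diag}(R,I)^*B\operatorname{diag}(R,I)$. ∎

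*Example 1.* In transfer function estimation, $C$ consists of two scalar Hankel blocks and $\delta=1$. Then $\Phi=|a|^2+|b|^2$, where $a$ and $b$ are the model polynomials. With $R=r$ and unit weights, (3.5) reads

$$f_0=\min_{\deg\beta<s}\ \frac1N\sum_{\omega\in\Omega}\frac{|\hat r(\omega)+\omega^M\beta(\omega)|^2}{|a(\omega)|^2+|b(\omega)|^2}.$$

The polynomial $\beta$ plays the role of the transient term of [12]. The minimization may cancel almost all of the sum, so a small relative error in the entries of $\Xi$ would not suffice. A small relative error in each term does suffice, provided that it is the same for every $\beta$.

The next lemma is not needed for Theorem 3.1. We use it later to bound the errors of the derivatives.

**Lemma 3.4.** *Under Assumption B, for all $M\ge1$ and all $X$,*

$$\lambda_{\min}(\Gamma(X))\ge(1+N_1)^{-2s\delta}\gamma^{1-\delta},$$

*where $N_1:=(2s\delta+1)N$ and $\gamma:=(s+1)(1+\|X\|^2)$.*

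*Proof.* Let $X_1,\dots,X_{\mathbf n_q}\in\mathbb R^{d\times L_q}$ be the blocks of $X_{\rm ext}^\top$ that correspond to $C^{(q)}$. Let $P_0(z)$ consist of the last $d$ columns of $\sum_jX_jz^{\pm j}$, and put $P:=I_K\otimes P_0$. The description of $W(z)$ in section 2 gives $\Phi\succeq PP^*$. The coefficient of $z^{\pm\mathbf n_q}$ in $P_0$ is $-I_d$, so $\det P$ has a coefficient of modulus one. Hence $\max_{\mathbb T}\chi\ge1$.

The $N_1$th roots of unity are at least $4/N_1$ apart, and they split into $2s\delta+1$ grids. The polynomial $z^{s\delta}\chi(z)$ has at most $2s\delta$ zeros. One grid $\Omega$ is therefore at distance at least $2/N_1$ from every zero $\zeta$. For $\omega\in\Omega$ and $z\in\mathbb T$,

$$|z-\zeta|\le|\omega-\zeta|+2\le(1+N_1)|\omega-\zeta|.$$

Thus $\chi(\omega)\ge(1+N_1)^{-2s\delta}$. Since $\|\Phi\|\le\gamma$, we have $\lambda_{\min}(\Phi(\omega))\ge\chi(\omega)\gamma^{1-\delta}$. Now use (3.4) and Parseval's identity. ∎

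## 4. Fast summation on the unit circle.

This section treats sums whose numerators are known in advance and whose denominator is supplied later. We begin with a variant of the construction in [10]. A proof is included because we need the output to be linear in the coefficients.

**Lemma 4.1.** *Let $P(\zeta)=\sum_{j<N}P_j\zeta^j$, $N\ge2$, and let $\Lambda\ge\log_2N$ be an integer. After $O(N\Lambda)$ flops, which produce $O(N)$ numbers, one can compute for any $|\zeta|\le1$, in $O(\Lambda)$ flops, a number*

$$\sum_{j<N}P_j\beta_j(\zeta),\qquad\text{where}\quad|\beta_j(\zeta)-\zeta^j|\le2^{-\Lambda}.$$

*The functions $\beta_j$ do not depend on $P$.*

*Proof.* If $\Lambda\ge N$, use Horner's rule. Otherwise, let $H\ge0$ be the least integer with $2^{H+1}\Lambda\ge N$. Then $2^H\Lambda<N$ and $H\le\Lambda$. Put $N_h:=\min(N,2^{h+1}\Lambda)$.

For $0\le h\le H$, $0\le l<13\Lambda$, and every $2^{h+2}$th root of unity $u$, store

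$$T_{h,l,u}:=\sum_{j<N_h}\binom jlP_ju^j.$$

These are $O(2^H\Lambda)=O(N)$ numbers. For fixed $h$ and $l$, they are obtained by adding terms with equal $j$ modulo $2^{h+2}$ and applying one FFT. This takes $O(2^h\Lambda)$ flops, so the total is $O(N\Lambda)$.

Given $\zeta$, find the largest $h\le H$ with $|\zeta|\ge1-2^{-h}$. Find a nearest $2^{h+2}$th root of unity $u$ by binary search. Then $t:=\zeta/u-1$ satisfies $|t|\le2^{-h}+\pi2^{-h-2}\le2^{1-h}$. Return $\sum_{l<13\Lambda}T_{h,l,u}t^l$.

For $j<N_h$, this amounts to truncating the binomial expansion of $\zeta^j=u^j(1+t)^j$. The error is at most

$$\sum_{l\ge13\Lambda}\binom jl|t|^l\le2^{-13\Lambda}(1+2|t|)^j\le2^{-13\Lambda}\exp(8\Lambda)\le2^{-\Lambda}.$$

For $N_h\le j<N$, we have $\beta_j=0$. This case occurs only if $h<H$, and then $|\zeta|^j\le(1-2^{-h-1})^{2^{h+1}\Lambda}\le2^{-\Lambda}$. ∎

We also use the following consequence of Renegar's theorem [13]. Suppose that a monic complex polynomial of degree $D\ge2$ has all its zeros in the disc of radius $\varrho\ge1$, and let $0<\tau\le1/4$. Then all zeros, counted with multiplicity, can be approximated within $\tau$ in at most $\operatorname{poly}(D)\log(\varrho/\tau)$ flops.

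Fix an integer $e\ge1$, and put $D:=2e$ and $N':=(D+1)N$. The $N'$th roots of unity are the disjoint union of $D+1$ grids.

**Lemma 4.2.** *Let a real number $\mu_\omega$ be given at every $N'$th root of unity, and let $0<\varepsilon\le1/2$. After $O(N\log(N/\varepsilon))$ flops, which produce $O(N)$ numbers, the following can be done in $O(\log(N/\varepsilon))$ flops.*

*Given a real trigonometric polynomial $g\not\equiv0$ of degree at most $e$, select one of the $D+1$ grids, $\Omega$, on which $g$ has no zero, and compute*

$$\sum_{\omega\in\Omega}\theta_\omega\frac{\mu_\omega}{g(\omega)},\qquad\text{where}\quad\theta_\omega\in\mathbb R,\quad|\theta_\omega-1|\le\varepsilon.$$

*Neither $\Omega$ nor $\theta$ depends on $\mu$. The constants are polynomial in $e$.*

*Proof. Step 1: factorization.* Let $Q(z):=z^eg(z)$. Among the $(D+1)$th roots of unity, let $z_0$ maximize $|Q|$. By Parseval's identity, every coefficient of $Q$ has modulus at most $|Q(z_0)|$. Thus

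$$Q(z_0)\ne0,\qquad |Q(z)|\le(D+1)|Q(z_0)|\quad\text{on }\mathbb T.\tag{4.1}$$

Write $Q(z_0+u)/Q(z_0)=1+b_1u+\dots+b_Du^D$. Then $|b_k|\le2^{D+1}$. The zeros $x_k$ of $x^D+b_1x^{D-1}+\dots+b_D$ therefore satisfy $|x_k|\le1+2^{D+1}$, and

$$Q(z)=Q(z_0)\prod_{k=1}^D\big(1-x_k(z-z_0)\big).$$

Put $\tau:=\varepsilon/(64D^2N')$ and approximate the $x_k$ within $\tau$. Then shift the approximations in turn, each by one of $0,2\tau,\dots,2(D-1)\tau$, so that they are pairwise at least $\tau$ apart. This is possible because each earlier point excludes at most one shift. The resulting points $\tilde x_k$ satisfy $|\tilde x_k-x_k|\le2D\tau$. Define

$$h_k(z):=1-\tilde x_k(z-z_0),\qquad \widetilde Q:=Q(z_0)\prod_kh_k.$$

*Step 2: choice of the grid.* For each $k$, at most one $N'$th root of unity satisfies $|h_k(\omega)|<1/(2N')$. Indeed, this inequality implies $|\tilde x_k|>1/4$, and then the values of $h_k$ at distinct roots differ by more than $1/N'$.

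For each $k$ with $\tilde x_k\neq0$, find by binary search a root of unity nearest to the zero of $h_k$, and discard its grid. At least one grid $\Omega$ remains, and

$$|h_k(\omega)|\ge\frac1{2N'}\qquad\text{for all $k$ and all }\omega\in\Omega.\tag{4.2}$$

On $\Omega$, the ratio of the $k$th exact factor to $h_k$ differs from one by at most $8DN'\tau=\varepsilon/(8D)$. Hence

$$|Q(\omega)/\widetilde Q(\omega)-1|\le\exp(\varepsilon/8)-1\le\varepsilon/4.\tag{4.3}$$

In particular, $g$ has no zero on $\Omega$.

*Step 3: partial fractions.* Since the $\tilde x_k$ are distinct,

$$\frac1{\prod_kh_k}=\sum_k\frac{\alpha_k}{h_k},\qquad \alpha_k:=\frac{\tilde x_k^{D-1}}{\prod_{j\ne k}(\tilde x_k-\tilde x_j)},\qquad|\alpha_k|\le A:=\Big(\frac{2^{D+2}}\tau\Big)^{D-1}.$$

Write $h_k(z)=u-vz$, and let $\omega^N=\xi$ on $\Omega$. Summing a geometric series gives, on $\Omega$,

$$\frac1{h_k(\omega)}=\begin{cases}\displaystyle\sigma\sum_{j<N}\zeta^j\omega^j,&\zeta=\dfrac vu,\quad\sigma=\dfrac1{u(1-\zeta^N\xi)},&\text{if }|v|\le|u|,\\[3mm]\displaystyle\sigma\sum_{j<N}\zeta^j\omega^{-j-1},&\zeta=\dfrac uv,\quad\sigma=\dfrac{-1}{v(1-\zeta^N\xi^{-1})},&\text{if }|v|>|u|.\end{cases}\tag{4.4}$$

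The denominators are nonzero because $h_k$ has no zero on $\Omega$. Moreover, $\sigma$ is the mean over $\Omega$ of $1/h_k$ in the first case and of $\omega/h_k$ in the second. Thus $|\sigma|\le2N'$ by (4.2). The power $\zeta^N$ is computed by repeated squaring.

By (4.4), $\sum_\Omega\mu_\omega\omega^e/h_k(\omega)$ equals $\sigma P^+(\zeta)$ or $\sigma P^-(\zeta)$, where $|\zeta|\le1$ and

$$P_j^+:=\sum_{\omega\in\Omega}\mu_\omega\omega^{e+j},\qquad P_j^-:=\sum_{\omega\in\Omega}\mu_\omega\omega^{e-j-1},\qquad 0\le j<N.$$

These polynomials do not depend on $g$. In the preprocessing, we compute them for every grid by the FFT, in Bluestein's form for arbitrary lengths. We then apply Lemma 4.1 to them with

$$\Lambda:=\lceil\log_2(4DAN'^2/\varepsilon)\rceil=O(\log(N/\varepsilon)).$$

*Step 4: the error.* Evaluate $\sum_\Omega\mu_\omega\omega^e/\widetilde Q(\omega)$ by Step 3, using Lemma 4.1 for the $D$ polynomial values. This replaces $\zeta^j$ by $\beta_j(\zeta)$ in (4.4), and so changes each $1/h_k(\omega)$ by at most $2N'N2^{-\Lambda}$. The result is therefore $\sum_\Omega\mu_\omega\psi_\omega$, where $\psi_\omega$ does not depend on $\mu$ and

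$$\Big|\psi_\omega-\frac{\omega^e}{\widetilde Q(\omega)}\Big|\le\frac{2DAN'N2^{-\Lambda}}{|Q(z_0)|}.$$

Multiply by $|g(\omega)|=|Q(\omega)|$ and use (4.1) and (4.3):

$$|\psi_\omega g(\omega)-1|\le\varepsilon/4+2DAN'^22^{-\Lambda}\le\varepsilon.$$

Return the real part of the result. Since $\mu$ and $g$ are real, it has the required form with $\theta_\omega=\operatorname{Re}\psi_\omega\,g(\omega)$. Each step that depends on $g$ takes $O(\log(N/\varepsilon))$ flops. ∎

## 5. Efficient cost function and derivative evaluation.

It remains to show that a fixed number of the sums of Lemma 4.2 determines the cost function and its derivatives.

*Proof of Theorem 3.1.* Put $e:=3s\delta$ and

$$\varphi(\omega):=\big(\hat c(\omega)^\top,\ \omega^M,\dots,\omega^{N-1}\big)^\top\in\mathbb C^{\nu+s}.$$

Compute $\varphi$ at the $N'$th roots of unity by the FFT. Apply the preprocessing of Lemma 4.2 to the real and imaginary parts of the sequences

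$$\omega^k\,\overline{\varphi_a(\omega)}\,\varphi_b(\omega),\qquad|k|\le e,\quad1\le a,b\le\nu+s.\tag{5.1}$$

There are $O(1)$ such sequences, and none involves the $W_k$. This gives the table.

Let $\Gamma(X)\succ0$. By Lemma 3.2(ii), $g:=\chi^3(X,\cdot)$ is not identically zero. Lemma 4.2 yields, in $O(\log(m/\varepsilon))$ flops, all the numbers

$$\eta_{kab}:=\sum_{\omega\in\Omega}\theta_\omega\frac{\omega^k\,\overline{\varphi_a(\omega)}\,\varphi_b(\omega)}{\chi^3(X,\omega)},\tag{5.2}$$

*with the same $\Omega$ and $\theta$ in each of them*. Keep $\Omega$ and $\theta$ fixed, and set $\widetilde{\mathcal W}:=\mathcal W^\theta$. Lemma 3.2(i) gives (3.2). Multiplying (3.2) by $\mathbf Z(Y)$ and $\mathbf Z^\top(Y)$ and inverting gives (3.3).

For $Y$ near $X$, we have $\Phi(Y,\omega)\succ0$ on $\Omega$. By Lemma 3.3 with $R=r(Y)$, the number $\tilde f(Y)$ is the Schur complement (3.5) of

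$$\Xi(Y)=\frac1N\sum_{\omega\in\Omega}\theta_\omega\frac{V^*(Y,\omega)\operatorname{adj}\Phi(Y,\omega)\,V(Y,\omega)}{\chi(Y,\omega)}.$$

Since $\hat r=Z(Y)\hat c$, the entries of $V$ are linear forms in $\varphi$ with coefficients affine in $Y$. Both $\operatorname{adj}\Phi$ and $\chi$ have trigonometric degree at most $s\delta$.

By the quotient rule, each partial derivative of order at most two of the fraction can be written with denominator $\chi^3$. The entries of its numerator are then linear combinations of the functions (5.1). Hence $\Xi(X)$ and its first two derivatives are linear combinations of the numbers (5.2).

Apart from the factor $1/N$, the coefficients depend only on $X$ and the $W_k$. They can be computed in a number of flops polynomial in $n,d,K,s$. For example, apply the Faddeev–LeVerrier recursion for the adjugate and determinant to Laurent polynomials in $z$ whose coefficients are second-order Taylor polynomials in $Y-X$. Finally, $\Xi_{22}(X)\succ0$, so (3.5) can be evaluated in the same Taylor arithmetic. This gives the value, gradient, and Hessian of $\tilde f$ at $X$. ∎

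**Algorithm 1.** Cost function, gradient, and Hessian. Steps 1 and 2 are performed once.

1. Compute $\varphi$ at the $N'$th roots of unity.
2. Build the tables of Lemma 4.2 for the sequences (5.1).
3. Given $X$, expand $\operatorname{adj}\Phi$ and $\chi$ to second order about $X$.
4. Factor $\chi^3(X,\cdot)$ approximately, select $\Omega$, and compute the sums (5.2).
5. Assemble $\Xi$ and its derivatives, and output (3.5) and its derivatives.

Steps 1 and 2 take $O(m\log(m/\varepsilon))$ flops, steps 3 and 5 take $O(1)$, and step 4 takes $O(\log(m/\varepsilon))$. Thus $I$ iterations cost $O((m+I)\log(m/\varepsilon))$ flops, compared with $O(Im)$ in [8, 15]. The order improves once $I$ grows faster than $\log(m/\varepsilon)$, as it may when many starting points are tried. The correction $\Delta p$ is needed only at the final $X$, where the method of [8] gives it in $O(m)$ flops.

The computed derivatives are exact for $\tilde f$. They are also close to those of $f_0$.

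**Corollary 5.1 (accuracy of the derivatives).** *Let Assumption B hold, $M>2s\delta$, $0<\varepsilon\le1/2$, and $\rho\ge2$. With $\log(m\rho/\varepsilon)$ in place of $\log(m/\varepsilon)$ in the flop counts, Algorithm 1 returns, for every $\|X\|\le\rho$, the gradient and Hessian of $f_0$ with errors of norm at most $\varepsilon\|C\|_{\rm F}^2$.*

*Proof.* Apply Lemma A.1 of the appendix with $w=s+1$. By Lemma 3.4, its quantity $\kappa$ has an upper bound $\bar\kappa$, valid for all $\|X\|\le\rho$, with $\log\bar\kappa=O(\log(m\rho))$. Put

$$\eta:=2^{-15}\bar\kappa^{-4}\varepsilon,\tag{5.3}$$

and run the algorithm with tolerance $\eta/2$. By (3.2), $\|\widetilde{\mathcal W}-\mathcal W\|\le\eta w$. The claim follows from (A.1) with $k=1,2$. ∎

## 6. Lower bounds.

We model an evaluation method, for fixed data, by a finite *algebraic computation tree* with input $X$. Each node either performs one arithmetic operation on inputs, earlier results, or real constants, or branches on the sign of an input or earlier result. Each leaf outputs a computed result.

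The tree and its constants may depend arbitrarily on the data, so preprocessing is free. The query steps of Algorithm 1 fit this model, because their table addresses are found by comparisons. The two arguments below are standard in type: counting sign changes [2] and counting transcendence degree [4, Chap. 5].

Consider $n=3$, $d=K=1$, and a data matrix formed by an exact column $a\in\mathbb R^m$ and the $m\times3$ Hankel matrix of $h\in\mathbb R^{m+2}$. Assumption B holds, and $f_0(X)$ is the minimum of $\|h-h'\|^2$ subject to

$$X_1a_t+X_2h'_t+X_3h'_{t+1}-h'_{t+2}=0,\qquad t=1,\dots,m.\tag{6.1}$$

**Theorem 6.1 (optimality).** *For this structure, the following hold.*

(i) *If $m=3b-2$ with an integer $b\ge3$, there are data for which every tree that computes $f_0$ with relative error at most $\varepsilon<1/2$ has depth at least $\log_6((m-4)/54)$.*

(ii) *For every $m$, there are data for which every tree that computes $f_0$ exactly has depth at least $m/2$.*

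*Proof.* (i) Take $h=0$, $a_b=1$, $a_{2b}=-1$, and all other $a_t=0$. Restrict the input to the line $X=(1,-1,x)^\top$. Let $x_k:=2\cos\psi$, where $\psi=\pi k/b$ and $0<k<b$, and put

$$S_t:=\sin((t-b-1)\psi),\qquad C_t:=\cos((t-b-1)\psi).$$

Split $\{1,\dots,3b\}$ into three consecutive segments of length $b$. At $x=x_k$, the solutions of (6.1) are

$$h'_t=\frac{(A_t+\alpha)S_t+\beta C_t}{\sin\psi},\qquad\alpha,\beta\in\mathbb R,$$

where $A_t$ equals $0$, $1$, and $1-(-1)^k$ on the respective segments. On each segment, $\sum S_t^2=\sum C_t^2=b/2$ and $\sum S_tC_t=0$. Minimizing over $\alpha$ and $\beta$ gives

$$(1-x_k^2/4)\,f_0=\begin{cases}b/3,&k\text{ even},\\ b,&k\text{ odd}.\end{cases}$$

If $f$ is the output of the tree, then $F(x):=(1-x^2/4)f-b/2$ therefore alternates in sign at $x_1,\dots,x_{b-1}$.

Let the depth be $T$, and delete the nodes not reached from the line. There are at most $3^{T+1}$ nodes and $3^T$ leaves. The value computed or tested at a node is a quotient of polynomials in $x$ of degree at most $2^T$. At a leaf, the numerator of $F$ has degree at most $2^T+2$. Those of all these polynomials that are not identically zero have at most $9\cdot6^T$ real zeros in total.

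On a closed interval free of these zeros, both the path and the sign of $F$ are constant. Each of the $b-2$ intervals $[x_{k+1},x_k]$ thus contains a zero, and a zero belongs to at most two of them. Hence $b-2\le18\cdot6^T$, which is the claim.

(ii) Let $h_2,\dots,h_{m+2}$ be algebraically independent over $\mathbb Q$, and take $X=(0,0,x)^\top$. In (6.1), $h'_1$ is free and $(h'_2,\dots,h'_{m+2})$ is a multiple of $(1,x,\dots,x^m)$. Therefore,

$$f_0=S-\frac{P(x)^2}{\sum_{k=0}^mx^{2k}},\qquad S:=\sum_{t=2}^{m+2}h_t^2,\qquad P(x):=\sum_{k=0}^mh_{k+2}x^k.$$

Some path of the tree is followed by infinitely many $x$, so it computes this rational function identically. The path uses at most $2T$ constants, which generate a field $\mathbb F$ over $\mathbb Q$. The coefficients of $P^2$ lie in $\mathbb F(S)$, so those of $P$ are algebraic over $\mathbb F(S)$. Comparing transcendence degrees gives $m+1\le2T+1$. ∎

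For $m^{-O(1)}\le\varepsilon<1/2$, the worst-case cost of an evaluation in this model is thus $\Theta(\log m)$.

## 7. Applications to online and weighted identification.

Theorem 3.1 covers the deconvolution, transfer function estimation, and multivariable model reduction problems of [8, sect. 6]. We now show that the record need not be fixed in advance and that $\Gamma$ need not be Toeplitz. The tables are organized as in the logarithmic method of Bentley and Saxe [3].

**Theorem 7.1 (online data, windows, and weights).** *Let Assumption B hold, $0<\varepsilon\le1/2$, and $\rho\ge2$. Suppose that block rows arrive one at a time, with at most $\bar m\ge2$ rows in all, and put $\ell:=\log(\bar m\rho/\varepsilon)$. A table of $O(\bar m\log\bar m)$ numbers can be maintained, at an amortized cost of $O(\ell\log\bar m)$ flops per block row, that answers the following queries. A query specifies:*

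- *a window of consecutive block rows already received, with data matrix $C$;*
- *a parameter $X$ with $\|X\|\le\rho$;*
- *weights $v_i\in[1/\rho,\rho]$ for the criterion $\sum_iv_i\Delta p_i^2$, piecewise constant along each channel and given by their initial values and an ordered list of $J$ jumps.*

*The answer takes $O((J+1)\ell\log\bar m)$ flops. It consists of the weighted cost function of the window at $X$, with relative error at most $\varepsilon$, and its gradient and Hessian, with errors at most $\varepsilon\|C\|_{\rm F}^2$.*

*Proof.* Rescaling $\Delta p$ shows that the weighted cost is (2.2) with $\mathcal W$ replaced by $\mathcal W_v$, the covariance matrix of $c$ for uncorrelated parameters of variances $1/v_i$. We have $\rho^{-1}\mathcal W\preceq\mathcal W_v\preceq\rho\mathcal W$. By Lemma 3.4, the quantity $\kappa$ of Lemma A.1, with $w=\rho(s+1)$, has a bound $\bar\kappa$ valid for all queries, with $\log\bar\kappa=O(\ell)$. Define $\eta$ by (5.3).

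*The table.* Let $M_0$ be the least power of two greater than $2s\delta+3s$. Consider the dyadic intervals of block rows of length at least $M_0$. The *core* of such an interval is obtained by removing its last $s$ block rows.

When an interval is complete, build the table of Theorem 3.1 for its core, with tolerance $\eta/2$. In doing so, append to $\varphi$ the monomials $\omega^i$ for the first $s$ and last $s$ block rows of the core, numbered from its beginning. Each dyadic level costs $O(\ell)$ flops and $O(1)$ stored numbers per block row. Store the data as well.

*Splitting a window.* Block row $i$ involves only terms $i,\dots,i+s$ of each channel. For each jump, set aside the at most $s$ block rows whose range straddles it. The others form at most $J+1$ runs. On each run the weights are constant in every channel, so the corresponding diagonal block of $\mathcal W_v$ satisfies Assumption A, with $\|W(z)\|\le w$. The stored tables apply to it, since they do not depend on the $W_k$.

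Each run splits into $O(\log\bar m)$ of the dyadic intervals and fewer than $2M_0$ other block rows. We obtain $O((J+1)\log\bar m)$ cores and the same order of block rows outside them. Distinct cores are more than $s$ apart, so they are not coupled in $\Gamma$. A core is coupled to the remaining rows only through its first and last $s$ block rows.

*Evaluation.* For each core, compute the sums (5.2). Let $\widetilde{\mathcal W}$ be $\mathcal W_v$ with the diagonal block of each core replaced by the corresponding $\mathcal W^\theta$, and define $\tilde f$ by (3.1). Then $\|\widetilde{\mathcal W}-\mathcal W_v\|\le\eta w$. The weight matrix of $\tilde f$ at $X$ therefore differs from $\Gamma(X)$ by at most $\eta\bar\kappa\lambda_{\min}(\Gamma(X))$ in norm. It is positive definite, and the relative error of $\tilde f(X)$ is at most $2\eta\bar\kappa\le\varepsilon$. Lemma A.1 gives the bounds for the derivatives.

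Compute $\tilde f$ by block elimination of the cores. Eliminating a core requires only $R^*(\Gamma^\theta)^{-1}R$, where $R$ consists of the core's part of $r$ and the first and last $s$ block columns of the identity. The entries of $\hat R$ are linear forms in the enlarged vector $\varphi$. As in the proof of Theorem 3.1, this matrix and its first two derivatives are therefore obtained in $O(\ell)$ flops.

The remaining system is positive definite, with $O((J+1)\log\bar m)$ block rows and block bandwidth $O(s)$. A banded $LDL^*$ factorization in second-order Taylor arithmetic finishes the computation. ∎

For example, fix $\rho$ and $\varepsilon$ and take unit weights. Evaluating the cost function, gradient, and Hessian of the entire current record after every new sample then takes $O(m\log^2m)$ flops in total. Repeating an $O(m)$ evaluation takes order $m^2$.

## 8. Conclusions.

The banded Toeplitz structure of the weight matrix permits more than a linear-time solve. For a fixed column structure and a nonsingular weight matrix, one preprocessing reduces each later evaluation with relative error $\varepsilon$ to $O(\log(m/\varepsilon))$ flops. In the computation tree model, this order is optimal for $m^{-O(1)}\le\varepsilon<1/2$, while exact evaluation needs order $m$.

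The results concern the cost of an iteration, and make no claim about the number of iterations or about global optimality. They are proved in exact arithmetic. The constants have not been optimized, and the partial fraction coefficients in Lemma 4.2 can be large, so an implementation may need extended precision. We have given neither a rounding error analysis nor numerical experiments. For weights that change at every sample, the $O(m)$ bound of [15] is not improved.

## Appendix. Perturbation of the derivatives.

**Lemma A.1.** *Let $f_0$ and $\tilde f$ be given by (2.2) and (3.1), where $\mathcal W\succeq0$ is any real matrix with $\|\mathcal W\|\le w$ and $w\ge1$. Suppose that $\lambda:=\lambda_{\min}(\Gamma(X))>0$, and put $\gamma:=w(1+\|X\|^2)$ and $\kappa:=\gamma/\lambda$. If $\|\widetilde{\mathcal W}-\mathcal W\|\le\eta w$ with $\eta\le1/(16\kappa)$, then for $\|H\|_{\rm F}\le1$ and $k\ge0$,*

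$$\left|\frac{\mathrm d^k}{\mathrm dt^k}(\tilde f-f_0)(X+tH)\Big|_{t=0}\right|\le64\cdot12^k\,k!\,\kappa^{k+2}\eta\,\|C\|_{\rm F}^2.\tag{A.1}$$

*Proof.* Put $x:=\|X_{\rm ext}\|\ge1$, so that $\gamma=wx^2$ and $\kappa\ge1$. Let $t$ be complex with $|t|\le t_0:=1/(12\kappa)$. Extend all expressions analytically in $t$, keeping plain transposes, and write $\widetilde\Gamma=\mathbf Z\widetilde{\mathcal W}\mathbf Z^\top$. Then

$$\|\Gamma(t)-\Gamma(0)\|\le w(2xt_0+t_0^2)\le\lambda/4,\qquad\|\widetilde\Gamma(t)-\Gamma(t)\|\le\eta w(2x)^2=4\eta\gamma\le\lambda/4.$$

Both $\Gamma(t)$ and $\widetilde\Gamma(t)$ therefore have inverses of norm at most $2/\lambda$. Also, $\|r(t)\|\le2x\|C\|_{\rm F}$. From $\widetilde\Gamma^{-1}-\Gamma^{-1}=\widetilde\Gamma^{-1}(\Gamma-\widetilde\Gamma)\Gamma^{-1}$, we obtain

$$|\tilde f-f_0|\le4x^2\|C\|_{\rm F}^2\cdot\frac4{\lambda^2}\cdot4\eta\gamma\le64\kappa^2\eta\|C\|_{\rm F}^2$$

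on the disc $|t|\le t_0$. Cauchy's estimate gives (A.1). ∎
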